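# Mini-Batch Optimization of Contrastive Loss Beyond the Simplex Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models are trained on mini-batches, although the objective of interest compares all $N$ training pairs. Cho et al. showed that the full-batch loss and the average of all $\binom NB$ mini-batch losses have the same minimizers in dimension $d$ when $N\le d+1$. For $N=2d$ they obtained this conclusion only among symmetric and antipodal embeddings, which they conjectured to be optimal. We prove the conjecture and remove the restriction, for every batch size and every temperature. We also solve the full-batch problem whenever a sharp configuration of $N$ points exists, and determine exactly which families of batches suffice when $N\le d+1$. Finally, we show that the equivalence cannot extend to all $N$. For every dimension $d\ge2$, batch size and temperature, the two problems have no common minimizer, even approximately, once $N$ is large.

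## 1 Introduction

Contrastive learning assigns unit vectors to two views of each training example. The InfoNCE loss [1] pulls the two views of an example together and pushes different examples apart. Evaluating it on $N$ examples takes $N^2$ inner products, so training uses batches of size $B\ll N$. The resulting objective is not an unbiased estimate of the original one, and one may ask whether it at least has the same solutions.

The main theorem of Cho et al. [2, Thm. 4] answers this question in two cases, assuming that all $\binom NB$ batches are used. If $N\le d+1$, both problems are solved by placing both views on a regular simplex. If $N=2d$, both are solved by a cross-polytope, *provided* the search is restricted to embeddings in which the views coincide and each vector has an antipode. Removing this restriction, and treating other $N>d+1$, were left open.

**Main Contributions.** We enlarge the range in which the equivalence is known, and we prove that it eventually fails. The embeddings are constrained only to have unit norm.

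**Theorem 1 (informal).** *If $N=2d$, then at every temperature and batch size the minimizers are exactly the cross-polytopes with coinciding views. For the full batch, the corresponding statement holds for every sharp configuration, including regular polygons, the icosahedron and the $E_8$ roots (Sec. 4).*

**Theorem 2 (informal).** *Fix $d\ge2$, the batch size and the temperature. For all large $N$, no embedding is close to optimal for both losses, even if every batch is used. For the loss of [2] with $B=2$, the solution sets are already disjoint at $N=4d$ (Sec. 5).*

We also sharpen the requirement that all batches be used. For $N\le d+1$, a family of batches recovers the full-batch solutions exactly when it covers all pairs of examples equally often.

## 2 Related Work

**Effect of batch size.** Koromilas et al. [3] and Lee et al. [4] extend the simplex solution to larger classes of losses. The former also obtain the cross-polytope for kernel losses, which have no logarithm and use negatives from a single view. They list the minimizer of the expected InfoNCE loss at finite batch size as unknown. Kini et al. [5] study batch selection for a supervised contrastive loss with nonnegative features.

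**Neural collapse.** The simplex solution is due to Lu and Steinerberger [6]. For $N>d+1$, Jiang et al. [7] analyze the zero-temperature limit. Alcala et al. [8] classify the solutions of that limit for $d+2\le N\le2d$. At positive temperature, they minimize only over those solutions, with coinciding views. Our results concern unrestricted minimizers at positive temperature.

**Uniformity.** With infinitely many negatives, aligned and uniformly distributed embeddings are optimal when the two views are required to have the same distribution [9, 6, 10]. Sec. 5 needs, and proves, a version without that requirement. It also shows that uniformity is never optimal with finitely many negatives.

**Energy minimization.** Cohn and Kumar [11] prove that sharp configurations minimize a large class of pairwise energies of one point set. Liu et al. [12] apply this to energy-based training objectives. InfoNCE involves two point sets and is not a pairwise energy. We bridge this gap with a midpoint inequality and symmetric matrix scaling, a tool familiar from entropic transport [13]. The interpolation argument in Sec. 5.1 follows Bilyk et al. [14], who show that repeated tight designs minimize certain energies.

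## 3 Problem Setting

Let $d\ge2$ and $2\le B\le N$, and let $\beta>0$ be the inverse temperature. The setting of [2] is $\beta=1$. The columns of $U=[u_1,\dots,u_N]$ and $V=[v_1,\dots,v_N]$ range over the unit sphere $\mathbb S\subset\mathbb R^d$. The one-sided loss and the full-batch contrastive loss are
$$
\mathcal L(U,V)=\frac1N\sum_{i=1}^N\log\sum_{j=1}^N e^{\beta u_i^\top(v_j-v_i)},\qquad
\mathcal L^{\rm con}(U,V)=\mathcal L(U,V)+\mathcal L(V,U).
$$
For a nonempty family $\mathcal S$ of $B$-element subsets of $[N]$, put
$$
\mathcal L^{\rm con}_{\mathcal S}(U,V)=\frac1{|\mathcal S|}\sum_{\mathcal B\in\mathcal S}\mathcal L^{\rm con}(U_{\mathcal B},V_{\mathcal B}),
$$
where $U_{\mathcal B}$ keeps the columns indexed by $\mathcal B$. Define $\mathcal L_{\mathcal S}$ likewise. When $\mathcal S$ contains all $\binom NB$ batches we write $\mathcal L^{\rm con}_B$ and $\mathcal L_B$, so that $\mathcal L^{\rm con}_N=\mathcal L^{\rm con}$.

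Throughout, $K(t)=e^{\beta(t-1)}$ and $\sigma$ is the uniform probability measure on $\mathbb S$.

## 4 Agreement Between Full-Batch and Mini-Batch Optimization

This section contains three results, proved in Appendices B.1 and B.2.

- Sharp configurations solve the full-batch problem (Thm. 3).
- For $N=2d$, the cross-polytope solves the problem at every batch size (Thm. 4).
- For $N\le d+1$, the batch families with the full-batch solutions are the balanced designs (Thm. 5).

### 4.1 Full-batch Optimization

**Definition 1.** A *simplex ETF* consists of $N$ unit vectors with pairwise inner products $-1/(N-1)$. A *cross-polytope* consists of an orthonormal basis of $\mathbb R^d$ and its negatives.

**Definition 2** ([11]). A finite set $\mathcal C\subset\mathbb S$ is *sharp* if, for some $s$, exactly $s$ inner products occur between distinct points, and every polynomial of degree at most $2s-1$ has the same average over $\mathcal C$ as over $\mathbb S$.

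Examples include simplex ETFs, cross-polytopes, all regular polygons, the icosahedron, the 240 roots of $E_8$ and the 196560 minimal vectors of the Leech lattice.

The first lemma replaces two views by one.

**Lemma 1 (Merging the views).** *There is a continuous map $w:\mathbb S\times\mathbb S\to\mathbb S$ such that, writing $w=w(u,v)$ and $w'=w(u',v')$,*
$$
\Gamma:=\|w-w'\|^2-(u-u')^\top(v-v')\ge0 .
$$
*If $\Gamma=0$ and $w\ne w'$, then $u=v=w$ and $u'=v'=w'$.*

Given $(U,V)$, write $w_i=w(u_i,v_i)$ and $K_{ij}=K(w_i^\top w_j)$, and let $\Gamma_{ij}$ be the value of $\Gamma$ for pairs $i$ and $j$. The second lemma replaces the loss by a weighted energy.

**Lemma 2 (Weighted energy bound).** *For every $(U,V)$ there are weights $\alpha_i\in[e^{-2\beta},e^{2\beta}]$ with $\prod_i\alpha_i=1$ such that both $\mathcal L(U,V)$ and $\mathcal L(V,U)$ are at least*
$$
\log(N\mathcal E)+\frac{\beta}{2N^2\mathcal E}\sum_{i,j}\alpha_i\alpha_jK_{ij}\Gamma_{ij},
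\qquad\text{where }\ \mathcal E=\frac1{N^2}\sum_{i,j}\alpha_i\alpha_jK_{ij}.
$$

**Theorem 3 (Optimal solution for sharp configurations).** *Suppose $\mathbb S$ contains a sharp configuration of $N$ points. For every $\beta>0$, the minimizers of $\mathcal L^{\rm con}$ are exactly the pairs $U=V$ whose columns form a sharp configuration of $N$ points. The same holds for $\mathcal L$.*

*Proof Outline.* The linear programming bound of [11] survives the insertion of weights with product one, by the AM–GM inequality. Lemma 2 transfers it to the loss, and the equality case of Lemma 1 gives $U=V$.

### 4.2 Mini-batch Optimization

The next theorem is our unconditional version of [2, Thm. 4(ii)].

**Theorem 4 (Equivalence when $N=2d$).** *Let $N=2d$, $2\le B\le N$ and $\beta>0$. The minimizers of $\mathcal L^{\rm con}_B$ are exactly the pairs $U=V$ whose columns form a cross-polytope. In particular, they coincide with the minimizers of $\mathcal L^{\rm con}$. The same holds for $\mathcal L_B$.*

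*Proof Outline.* The loss is an average of a convex function of the rows of $U^\top V$. We bound this function below by an expression involving only the diagonal entry, the row mean and a Euclidean norm. To do so, we reduce to rows in which all but one of the negatives are equal, and treat those by an entropy estimate. The rank bound on $U^\top V$ then controls the sum of the norms.

We turn to smaller families of batches. Let $\lambda_{ij}$ count the batches of $\mathcal S$ that contain both $i$ and $j$.

**Theorem 5 (Optimization with a subfamily of batches).** *Let $N\le d+1$ and $\beta>0$. If $\lambda_{ij}$ is the same for all $i\ne j$, then $\mathcal L^{\rm con}_{\mathcal S}$ and $\mathcal L^{\rm con}$ have the same minimizers. Otherwise they have no common minimizer.*

*Proof Outline.* The convexity argument of [2, 6] uses only the pair counts. Conversely, stationarity at the simplex forces these counts to be equal.

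For $B=2$ the condition requires every batch, which recovers [2, Thm. 5]. For larger $B$, far fewer batches can suffice. The lines of a projective plane of order $B-1$ give $N$ batches on $N=B^2-B+1$ examples. For instance, 7 of the 35 batches suffice when $(N,B)=(7,3)$.

## 5 Separation Between Full-Batch and Mini-Batch Optimization

Small experiments in [2, App. D.2] suggested that the equivalence persists beyond the proved cases. We show that it fails for large datasets. The proofs are in Appendix B.3.

### 5.1 An Exactly Solvable Example

**Theorem 6 (Collapse of distinct examples).** *Let $\beta=1$, $B=2$ and $N=2dM$ for an integer $M\ge2$. The minimizers of $\mathcal L^{\rm con}_2$ are exactly the pairs $U=V$ that use each vertex of a cross-polytope $M$ times. None of them minimizes $\mathcal L^{\rm con}$.*

*Proof Outline.* Lemma 1 reduces the loss to a pairwise energy, which we bound below by a cubic interpolant. Rotating one copy of the cross-polytope lowers the full-batch loss.

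For example, when $d=8$ and $N=240$, the $E_8$ roots solve the full-batch problem. Every mini-batch solution instead places the 240 examples on only 16 points.

### 5.2 Arbitrary Batch Size and Temperature

For a probability measure $\mu$ on $\mathbb S$, define
$$
J(\mu)=\mathbb E\log\Big(1+\sum_{j=1}^{B-1}K(x_0^\top x_j)\Big),\qquad x_0,\dots,x_{B-1}\ \text{independent with law }\mu .
$$
This is the expected one-sided batch loss when the views coincide.

**Proposition 1.** *For all $d\ge2$, $B\ge2$ and $\beta>0$, there is a probability measure $\mu$ with $J(\mu)<J(\sigma)$.*

**Remark 1.** The appendix of [9] states that aligned, uniform embeddings are optimal with a single negative. Proposition 1 shows that this statement is incorrect. For $\beta=1$, inequality (11) below gives an independent check: the uniform measure on a cross-polytope has smaller loss than $\sigma$. The results of [9] for infinitely many negatives are unaffected.

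**Theorem 7 (Separation for large $N$).** *Fix $d\ge2$, $B\ge2$ and $\beta>0$. There are $\varepsilon>0$ and $N_0$ such that, for all $N\ge N_0$ and all $(U,V)$,*
$$
\big(\mathcal L^{\rm con}(U,V)-\min\mathcal L^{\rm con}\big)+\big(\mathcal L^{\rm con}_B(U,V)-\min\mathcal L^{\rm con}_B\big)\ge\varepsilon .
$$

*Proof Outline.* By Lemmas 1 and 2, near-minimizers of the full-batch loss become aligned and uniform as $N$ grows. By Proposition 1, such embeddings are suboptimal for the mini-batch loss by a fixed amount.

## 6 Conclusion

The equivalence of mini-batch and full-batch optimization holds without structural assumptions at $N=2d$. For $N\le d+1$, it holds precisely for balanced families of batches. When the dimension, batch size and temperature are fixed and the dataset grows, the two objectives eventually select different embeddings.

## Limitations

1. For general $d+1<N<N_0$ with $N\ne2d$, we do not decide whether the minimizers agree.
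2. The constants in Theorem 7 come from a compactness argument. The gap $\varepsilon$ may be very small at practical batch sizes.
3. As in [2], the embeddings are free variables. We make no claims about encoders or training dynamics.

## References

[1] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748.

[2] J. Cho, K. Sreenivasan, K. Lee, K. Mun, S. Yi, J.-G. Lee, A. Lee, J. Sohn, D. Papailiopoulos, K. Lee. Mini-batch optimization of contrastive loss. arXiv:2307.05906.

[3] P. Koromilas, G. Bouritsas, T. Giannakopoulos, M. Nicolaou, Y. Panagakis. Bridging mini-batch and asymptotic analysis in contrastive learning: from InfoNCE to kernel-based losses. ICML 2024.

[4] C. Lee, S. Lim, K. Lee, J. Sohn. On the similarities of embeddings in contrastive learning. ICML 2025.

[5] G. R. Kini, V. Vakilian, T. Behnia, J. Gill, C. Thrampoulidis. Symmetric neural-collapse representations with supervised contrastive loss: the impact of ReLU and batching. arXiv:2306.07960.

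[6] J. Lu, S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465.

[7] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351.

[8] J. Alcala, R. Andreeva, V. Kobzar, D. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587.

[9] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. arXiv:2005.10242.

[10] R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.

[11] H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. J. Amer. Math. Soc. 20 (2007), 99–148.

[12] W. Liu, L. Yu, A. Weller, B. Schölkopf. Generalizing and decoupling neural collapse via hyperspherical uniformity gap. arXiv:2303.06484.

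[13] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS 2019.

[14] D. Bilyk, A. Glazyrin, R. Matzke, J. Park, O. Vlasiuk. Optimal measures for $p$-frame energies on spheres. arXiv:1908.00885.

[15] I. J. Schoenberg. Positive definite functions on spheres. Duke Math. J. 9 (1942), 96–108.

[16] V. Cîrtoaje. The equal variable method. J. Inequal. Pure Appl. Math. 8 (2007).

## Organization of the Appendix

1. Appendix A states the known results that we use.
2. Appendix B.1 proves Lemmas 1 and 2 and Theorem 3.
3. Appendix B.2 proves Theorems 4 and 5. It is independent of B.1.
4. Appendix B.3 proves the results of Section 5.

## A Known Results

**Gibbs inequality.** For a probability vector $\pi$, positive numbers $p_j$ and reals $z_j$, concavity of the logarithm gives
$$
\log\sum_jp_je^{z_j}\ge\sum_j\pi_j\Big(z_j-\log\frac{\pi_j}{p_j}\Big).\tag{1}
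$$

**Frame bound.** The Gram matrix $G$ of $N$ unit vectors in $\mathbb R^d$ has trace $N$ and rank at most $d$. Hence $\sum_{i,j}G_{ij}^2\ge N^2/d$.

**Positive definite functions** ([15]; see also [14, Sec. 2.2]). For continuous $g$ on $[-1,1]$, the integral operator on $L^2(\sigma)$ with kernel $g(x^\top y)$ acts on spherical harmonics of degree $\ell$ as a scalar $\hat g_\ell$. All matrices $(g(x_i^\top x_j))$ with $x_i\in\mathbb S$ are positive semidefinite if and only if every $\hat g_\ell\ge0$. Such a $g$ is called *positive definite*, and it satisfies
$$
\iint g(x^\top y)\,d\nu(x)\,d\nu(y)\ge\hat g_0\,\nu(\mathbb S)^2\tag{2}
$$
for every finite measure $\nu$. The Gaussian kernel $K$ has $\hat K_\ell>0$ for all $\ell$. For $g=K$, equality in (2) therefore holds only for multiples of $\sigma$.

**Universal optimality** ([11, Thm. 1.2 and its proof via Prop. 4.1], applied to $K$). If $\mathcal C$ is a sharp configuration of $N$ points, there is a positive definite polynomial $H$ with $H\le K$ on $[-1,1]$ and
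$$
\sum_{x\ne y\in\mathcal C}K(x^\top y)=N^2\hat H_0-NH(1).\tag{3}
$$
Every set of $N$ distinct points with this energy is sharp.

## B Proofs

### B.1 Proofs of Results From Section 4.1

**Proof of Lemma 1.** Put $\lambda=2\max\{0,-u^\top v\}$ and $\tilde u=u+\lambda v$. Then $\tilde u$ is a unit vector and $\tilde u^\top v=|u^\top v|$. Define
$$
c=\tfrac12\|\tilde u+v\|,\qquad w=\frac{\tilde u+v}{2c},\qquad y=\tfrac12(\tilde u-v),\qquad s=\|y\| .
$$
We have $c^2+s^2=1$ and $c\ge s$, so $w$ is well defined and continuous. Use primes for the second pair. Since $|c-c'|(c+c')=|s-s'|(s+s')$, we have $|c-c'|\le|s-s'|$. Therefore
$$
\begin{aligned}
(\tilde u-\tilde u')^\top(v-v')&=\|cw-c'w'\|^2-\|y-y'\|^2\\
&\le cc'\|w-w'\|^2+(c-c')^2-(s-s')^2\le cc'\|w-w'\|^2 .
\end{aligned}
$$
The left side equals $(u-u')^\top(v-v')+(\lambda+\lambda')(1-v^\top v')$. Thus
$$
\Gamma\ge(1-cc')\|w-w'\|^2+(\lambda+\lambda')(1-v^\top v')\ge0 .
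$$
If $\Gamma=0$ and $w\ne w'$, then $c=c'=1$, so $\tilde u=v=w$ and $\tilde u'=v'=w'$. Now $v\ne v'$ forces $\lambda=\lambda'=0$. ∎

**Proof of Lemma 2.** Choose $\alpha$ to minimize $\sum_{i,j}\alpha_i\alpha_jK_{ij}$ over positive vectors with product one. The minimum exists because the objective is at least $\sum_i\alpha_i^2$. The Lagrange condition reads
$$
\alpha_i\sum_jK_{ij}\alpha_j=N\mathcal E\quad\text{for every }i .
$$
Since $e^{-2\beta}\le K_{ij}\le1$, any two weights have ratio at most $e^{2\beta}$. Their product is one, so they lie in the stated interval.

The matrix $\Pi_{ij}=\alpha_i\alpha_jK_{ij}/(N\mathcal E)$ is symmetric with row sums one. Apply (1) to each row and symmetrize:
$$
\mathcal L(U,V)\ge\frac1N\sum_{i,j}\Pi_{ij}\Big(-\frac\beta2(u_i-u_j)^\top(v_i-v_j)-\log\Pi_{ij}\Big).
$$
The same bound holds for $\mathcal L(V,U)$. Now substitute
$$
-\log\Pi_{ij}=\log(N\mathcal E)+\tfrac\beta2\|w_i-w_j\|^2-\log\alpha_i-\log\alpha_j .
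$$
The last two terms contribute zero because $\sum_i\log\alpha_i=0$. ∎

**Proof of Theorem 3.** Take $\mathcal C$ and $H$ as in (3), and put
$$
\mathcal E^\star=\frac1{N^2}\sum_{x,y\in\mathcal C}K(x^\top y)=\hat H_0+\frac{K(1)-H(1)}N .
$$
The equality case of (2) gives $\mathcal E^\star>\hat K_0\ge\hat H_0$, so $K(1)>H(1)$. For any $(U,V)$, with the weights of Lemma 2,
$$
\begin{aligned}
N^2\mathcal E&\ge\sum_{i,j}\alpha_i\alpha_jH(w_i^\top w_j)+(K(1)-H(1))\sum_i\alpha_i^2\\
&\ge\hat H_0\Big(\sum_i\alpha_i\Big)^2+(K(1)-H(1))\sum_i\alpha_i^2\ \ge\ N^2\mathcal E^\star ,
\end{aligned}
$$
by (2) and AM–GM. Both one-sided losses are thus at least $\log(N\mathcal E^\star)$. By concavity of the logarithm, they are at most this value when $U=V$ lists $\mathcal C$. So every sharp configuration of $N$ points gives a minimizer.

At any minimizer, all these inequalities are equalities and every $\Gamma_{ij}=0$. The last inequality forces $\alpha_i=1$. The first forces the $w_i$ to be distinct, because $K(1)>H(1)$. The $w_i$ therefore have the energy (3) and form a sharp configuration. Lemma 1 gives $u_i=v_i=w_i$. ∎

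### B.2 Proofs of Results From Section 4.2

Let $\bar u,\bar v$ be the means of the columns of $U,V$. Put $a_i=u_i^\top(v_i-\bar v)$ and $D=\sum_i(1-a_i)$. Since $N\|\bar u-\bar v\|^2\le\sum_i\|u_i-v_i\|^2$,
$$
D=\frac12\sum_i\|u_i-v_i\|^2+N\bar u^\top\bar v\ \ge\ \frac14\sum_i\|u_i-v_i\|^2+\frac N4\|\bar u+\bar v\|^2 .\tag{4}
$$

**The loss of one row.** For Lemmas 3–5, assume $N\ge4$ and put $n=B-1$ and $m=N-2$. Index $x\in\mathbb R^N$ by $0,\dots,N-1$, with $0$ standing for the positive pair. Write $\mathbf e_j$ for the standard basis vectors and $x^\circ$ for $x$ with its mean subtracted from each coordinate. Let $S$ be a uniformly random $n$-subset of $\{1,\dots,N-1\}$, and define the convex function
$$
F(x)=\mathbb E\log\Big(1+\sum_{j\in S}e^{\beta(x_j-x_0)}\Big).
$$
Then $\mathcal L_B(U,V)$ is the average of $F$ over the rows of $U^\top V$, each with its diagonal entry listed first. Up to order, every row for a cross-polytope is $x^\star=\mathbf e_0-\mathbf e_1$.

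We use the constants
$$
A=e^\beta,\quad\delta=1-\frac1A,\quad Z_0=A+n,\quad Z_1=Z_0-\delta,\quad\theta=\frac n{N-1},\quad\gamma=1-\frac{n-1}m,
$$
$$
k=1-\frac\gamma{Z_0},\qquad b=\frac\theta{Z_1}\Big(1-\frac{\gamma\delta}{Z_0}\Big),\qquad c=\frac{\theta\delta k}{Z_1},\qquad\rho=\sqrt{1-\frac1N}.
$$
Here $\theta=\Pr(j\in S)$, and $\gamma=\Pr(1\notin S\mid j\in S)$ for $j\ge2$. Note that $0<k\le1$ and $0<c\le\delta b$. We will compare $F$ with
$$
R(x)=F(x^\star)+\beta(Nb-c)(1-x_0^\circ)+\beta c\rho\big(\|(x-\mathbf e_0)^\circ\|-\rho\big),
$$
which depends only on $x_0$, $\sum_jx_j$ and $\sum_jx_j^2$.

Call $x$ *two-level* if, after permuting the coordinates $1,\dots,N-1$, we have $x_1\le x_2=\dots=x_{N-1}$. The next lemma adapts the equal variable method [16] to $F$, which is not separable.

**Lemma 3.** *Fix $x_0$, $\sum_jx_j$ and $\sum_jx_j^2$. Among vectors with these values and with $x_j\le x_0$ for all $j$, every minimizer of $F$ is two-level.*

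*Proof.* Put $z_j=\beta(x_j-x_0)\le0$. If $x$ is not two-level, we may relabel so that $z_1\le z_2<z_3$. For small $\epsilon>0$, the polynomial $(z-z_1)(z-z_2)(z-z_3)+\epsilon$ has three distinct negative roots with the same sum and sum of squares. Replace $z_1,z_2,z_3$ by these roots in increasing order. Along this path,
$$
\frac{dF}{d\epsilon}=-\sum_{j=1}^3\frac{\partial F/\partial z_j}{\prod_{l\in\{1,2,3\}\setminus\{j\}}(z_j-z_l)} .
$$
The sum is a second divided difference. It is positive if the slope between the points $(z_j,\partial F/\partial z_j)$ is larger for $j=2,3$ than for $j=1,2$. We show this, which proves that $x$ is not a minimizer.

Condition on $S'=S\setminus\{1,2,3\}$. Put $y_j=e^{z_j}$ and $C=1+\sum_{j\in S'}y_j$, so that $y_j\le C$. Terms with $S=S'$ contribute nothing. The remaining cases have positive total probability, and we treat them up to positive factors.

If $|S\setminus S'|=1$, the derivative is $y_j/(C+y_j)$. This is strictly convex in $z_j$ on the range $y_j\le C$.

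If $|S\setminus S'|=3$, the derivative is $y_j/T$ with the common denominator $T=C+y_1+y_2+y_3$. The numerator is strictly convex in $z_j$.

If $|S\setminus S'|=2$, the function is $\sum_{l=1}^3\log(T-y_l)$. Its derivative in $z_j$, multiplied by $\prod_l(T-y_l)$, is
$$
y_j(T-y_j)(T+C+y_j)=Ly_j-Ty_j^2-y_1y_2y_3,
$$
where $L=T(T+C)+y_1y_2+y_1y_3+y_2y_3$. The identity follows from $\prod_l(y_j-y_l)=0$. By the mean value theorem, the two slopes are the values of $Ly-2Ty^2$ at some $s_1\in(y_1,y_2)$ and $s_2\in(y_2,y_3)$. Their difference is $(s_2-s_1)(L-2T(s_1+s_2))$. It is positive because $2(s_1+s_2)<2(y_2+y_3)\le T+C$. ∎

**Lemma 4.** *If $x$ is two-level, then $F(x)\ge R(x)$.*

*Proof.* Assume $x_1\le x_2=\dots=x_{N-1}$.

*Step 1: a direction.* Put $\omega^\star=-\mathbf e_1^\circ$. Let $\omega$ be the vector of length $\rho$ in the direction of $(x-\mathbf e_0)^\circ$, taking $\omega=\omega^\star$ if that vector is zero. Write $\omega-\omega^\star=(\xi,\eta,t,\dots,t)$. Both $\omega$ and $\omega^\star$ have sum zero and length $\rho$, and $\omega_1\le\omega_2$. Hence
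$$
\xi+\eta+mt=0,\qquad\xi^2+\eta^2+mt^2=2\eta,\qquad\eta-t\le1.\tag{5}
$$
It follows that $\eta\ge0$ and $\xi^2+mt^2\le1$. Moreover,
$$
\xi^2-\eta^2=2\eta(1-\eta)-mt^2\ge-t(2\eta+mt)=-(\xi^2-\eta^2)/m .
$$
Thus $0\le\eta\le|\xi|\le1$.

*Step 2: a distribution on each batch.* Let $p=p^S$ be the softmax of $\beta x^\star$ on $S\cup\{0\}$, extended by zero. For $n\ge2$, define $\zeta=\zeta^S$ on the same set by the following table.

| | $j=0$ | $j=1$ | $j\in S\setminus\{1\}$ |
|---|---|---|---|
| $p_j$ if $1\in S$ | $A/Z_1$ | $(1-\delta)/Z_1$ | $1/Z_1$ |
| $\zeta_j$ if $1\in S$ | $(n-1)\xi/m$ | $\eta$ | $-\xi/m-\eta/(n-1)$ |
| $p_j$ if $1\notin S$ | $A/Z_0$ | $0$ | $1/Z_0$ |
| $\zeta_j$ if $1\notin S$ | $n\xi/m$ | $0$ | $-\xi/m$ |

For $n=1$ and $S=\{j\}$, put instead $\zeta_j=-\zeta_0=(\omega-\omega^\star)_j$. In all cases $\zeta$ has sum zero and $\mathbb E\zeta=\theta(\omega-\omega^\star)$. Set
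$$
\pi=p+\frac{\delta k}{Z_1}\zeta .
$$

We claim that $\pi_j\ge(1-\delta)p_j$ for $j\ne1$, or equivalently $-k\zeta_j\le Z_1p_j$.

- For $j=0$, we have $|\zeta_0|\le1$, since $n\le m$ whenever $1\notin S$. Also $Z_1p_0\ge1$, since $AZ_1-Z_0=(A-1)(A+n-1)$.
- For $j\ge2$ and $1\in S$, we have $-\zeta_j\le\eta-t\le1$.
- For $j\ge2$, $1\notin S$ and $n\ge2$, we have $|\zeta_j|\le\frac12\le Z_1/Z_0$.
- For $j\ge2$ and $n=1$, we have $k|t|\le k=A/Z_0\le Z_1/Z_0$.

Since also $\pi_1\ge p_1$, each $\pi$ is a probability vector.

The table gives $\mathbb Ep_j=b$ for $j\ge2$ and $\mathbb Ep_1=b-c$. Hence $\mathbb Ep-\mathbf e_0=c\,\omega^\star-(Nb-c)\mathbf e_0^\circ$, and so
$$
\mathbb E\pi-\mathbf e_0=c\,\omega-(Nb-c)\mathbf e_0^\circ .
$$
Apply (1) in each batch, and use $\omega_1=\eta-\rho^2$:
$$
\begin{aligned}
F(x)&\ge F(x^\star)+\beta\langle\mathbb E\pi-\mathbf e_0,\,x-x^\star\rangle-\mathbb E\,\mathrm{KL}(\pi\|p)\\
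&=R(x)+\beta c\eta-\mathbb E\,\mathrm{KL}(\pi\|p).
\end{aligned}\tag{6}
$$

*Step 3: the relative entropy.* Let $f(s)=(1-s)\log(1-s)+s$, so that $\mathrm{KL}(\pi\|p)=\sum_{j\in S\cup\{0\}}p_jf(1-\pi_j/p_j)$. The ratio $f(s)/s^2=\int_0^1\frac{1-\tau}{1-s\tau}\,d\tau$ is increasing. Thus $f(s)\le f(\delta)s^2/\delta^2$ for $s\le\delta$. By Step 2, a coordinate $j\ne1$ contributes at most $f(\delta)k^2\zeta_j^2/(Z_1^2p_j)$.

If $1\in S$, then $\pi_1=(1-\delta q)/Z_1$ with $q=1-k\eta\in[0,1]$. Since $\log(1-\delta)=-\beta$, this coordinate contributes
$$
\frac{\beta\delta k\eta+f(\delta q)-f(\delta)}{Z_1}\le\frac{\beta\delta k\eta+f(\delta)(k^2\eta^2-2k\eta)}{Z_1}.
$$
Altogether,
$$
\mathbb E\,\mathrm{KL}(\pi\|p)\le\beta c\eta+\frac{\theta f(\delta)k^2}{Z_1}\Big(Q+\eta^2-\frac{2\eta}k\Big),
\qquad Q=\frac1\theta\,\mathbb E\!\!\sum_{j\in(S\cup\{0\})\setminus\{1\}}\!\frac{\zeta_j^2}{Z_1p_j}.
$$
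In view of (6), it remains to prove
$$
Q+\eta^2\le2\eta/k.\tag{7}
$$

*Step 4: proof of (7).* Put $\Lambda=Z_0^2/(AZ_1)$, and note that $n(1-\theta)/\theta=\gamma m$.

If $n=1$, then $Q=\eta^2/A+\Lambda mt^2$ and $k=A/Z_0$. By (5),
$$
k(Q+\eta^2)=2\eta-\xi^2+\frac\delta{Z_1}mt^2 .
$$
This is at most $2\eta$, since $\delta/Z_1\le\frac12$ and $mt^2=(\xi+\eta)^2/m\le2\xi^2$.

If $n\ge2$, the table gives
$$
Q=\frac{(1-\gamma)^2\xi^2}A+\frac{(1-\gamma)\xi^2+2\xi\eta}m+\frac{\eta^2}{n-1}+\frac{\gamma\Lambda\xi^2}m .
$$
Subtract $2\eta-\eta^2=\xi^2+(\xi+\eta)^2/m$ and use $A\ge1$. This yields
$$
Q+\eta^2-2\eta\le\gamma\Theta,\qquad\Theta=\frac{\eta^2}{n-1}-\xi^2+\frac{\Lambda-n}m\,\xi^2 .
$$
On the other hand, $2\eta/k-2\eta\ge\gamma(\xi^2+\eta^2)/Z_0$. So it suffices to show $\Theta\le(\xi^2+\eta^2)/Z_0$.

For $n\ge3$, the identity $(n+1)AZ_1-Z_0^2=(A-1)(nA+n^2-n-1)$ gives $\Lambda-n\le1$. Hence $\Theta\le(\frac12-1+\frac12)\xi^2=0$.

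For $n=2$, we have $\Lambda-2=\frac{3-(A-1)^2}{A^2+A+1}\le\frac3{Z_0}$. Since $m\ge2$ and $\eta^2\le\xi^2$,
$$
\Theta\le\eta^2-\xi^2+\frac{2\xi^2}{Z_0}\le\frac{\xi^2+\eta^2}{Z_0}.
$$
This proves (7) in all cases. ∎

**Lemma 5.** *If every coordinate of $x$ is at most $1$, then*
$$
F(x)\ge R(x)-\tfrac14\beta b(N-1)(1-x_0).\tag{8}
$$
*If $x_0=1$ and equality holds, then $x$ is two-level.*

*Proof.* The set in Lemma 3 is compact, and $R$ is constant on it. So Lemmas 3 and 4 give $F\ge R$ whenever $x_0$ is a largest coordinate, with equality only for two-level vectors. This proves the last assertion.

In general, let $\Delta_j=\max\{0,x_j-x_0\}\le1-x_0$ and $x'=x-\Delta$. Then $F(x')\ge R(x')$. If $\Delta_j>0$, then $x'_j$ is a largest coordinate of $x'$, so $\partial_jF(x')\ge\beta\theta/B$. Convexity and the triangle inequality give
$$
F(x)-F(x')\ge\frac{\beta\theta}B\|\Delta\|_1,\qquad
R(x)-R(x')\le\beta b\|\Delta\|_1+\beta c\rho\sqrt{(1-x_0)\|\Delta\|_1}.
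$$
Put $\chi=\theta/B-b$. Since $b\le\theta/Z_1$ and $Z_1-B=A\delta^2$, we have $\chi\ge\theta A\delta^2/(BZ_1)\ge\delta c/N$. Minimizing over $\|\Delta\|_1$ gives
$$
F(x)-R(x)\ge-\frac{\beta c^2\rho^2}{4\chi}(1-x_0)\ge-\frac{\beta c(N-1)}{4\delta}(1-x_0).
$$
Now use $c\le\delta b$. ∎

**Proof of Theorem 4.** Let $X_i$ be row $i$ of $U^\top V$, now indexed by $[N]$. The centered rows $X_i^\circ$ lie in a $d$-dimensional subspace of $\mathbf 1^\perp$. Let $P$ be the orthogonal projection onto this subspace.

The vector $o_i=2P\mathbf e_i-\mathbf e_i^\circ$ has sum zero and squared length $4P_{ii}-4P_{ii}+\rho^2=\rho^2$. Also $\langle X_i^\circ,o_i\rangle=2a_i-a_i=a_i$. By Cauchy–Schwarz,
$$
\rho\,\|(X_i-\mathbf e_i)^\circ\|\ge\langle X_i-\mathbf e_i,o_i\rangle=a_i-2P_{ii}+\rho^2 .
$$
Since $2\operatorname{tr}P=2d=N$, summing gives
$$
\sum_i\rho\big(\|(X_i-\mathbf e_i)^\circ\|-\rho\big)\ge-D.\tag{9}
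$$
By (4), $\sum_i(1-u_i^\top v_i)\le2D$. Sum (8) over the rows, and use (9) and $c\le b$:
$$
N\big(\mathcal L_B(U,V)-F(x^\star)\big)\ge\beta\Big(Nb-2c-\frac{b(N-1)}2\Big)D\ge\frac{\beta b(N-3)}2\,D\ge0.\tag{10}
$$
A cross-polytope with $U=V$ attains the value $F(x^\star)$, so it is a minimizer.

At any minimizer $D=0$, so (4) gives $U=V$ and $\bar u=0$. Equality also holds in (8) for every row. Row $i$ of $G=U^\top U$ therefore has one off-diagonal entry $s_i\ge-1$ and $m$ others equal to some $t_i\ge s_i$. Since $1+s_i+mt_i=0$, we get $t_i\le0$.

The off-diagonal entries of each row are thus nonpositive and sum to $-1$. Hence $\sum_jG_{ij}^2\le2$, with equality only if one of them is $-1$ and the rest vanish. The frame bound $\sum_{i,j}G_{ij}^2\ge2N$ forces equality in every row. The columns of $U$ form a cross-polytope.

This solution set is unchanged by swapping $U$ and $V$, so it is also the solution set for $\mathcal L^{\rm con}_B$. ∎

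**Proof of Theorem 5.** Put $z_{ij}=\beta u_i^\top(v_j-v_i)$ and $z^\star=-\beta N/(N-1)$. The function $\phi(z)=\log(1+\sum_{j=1}^{B-1}e^{z_j})$ is strictly convex. Its gradient at $z^\star\mathbf 1$ is $q\mathbf 1$ for some $q>0$. Its tangent plane gives
$$
\mathcal L_{\mathcal S}(U,V)\ge\phi(z^\star\mathbf 1)+\frac q{B|\mathcal S|}\sum_{i\ne j}\lambda_{ij}(z_{ij}-z^\star).
$$
If all $\lambda_{ij}$ equal $\lambda$, then $\lambda>0$ and the sum is $\lambda\beta ND\ge0$. The value $\phi(z^\star\mathbf 1)$ is attained exactly when $D=0$ and $z_{ij}=z^\star$ for all $i\ne j$. By (4), this means that $U=V$ is a simplex ETF, which exists since $N\le d+1$. The same applies to $\mathcal L_{\mathcal S}(V,U)$, and to the full batch $\mathcal S=\{[N]\}$. This proves the first assertion.

Conversely, suppose a simplex ETF $U=V$ minimizes $\mathcal L^{\rm con}_{\mathcal S}$. For variations that keep $U=V$, the differential of the loss is a positive multiple of that of $\sum_{i\ne j}\lambda_{ij}u_i^\top u_j$. So $\sum_{j\ne i}\lambda_{ij}u_j$ is a multiple of $u_i$ for each $i$. Every linear relation among the vectors of a simplex ETF has equal coefficients. Hence $\lambda_{ij}$ does not depend on $j\ne i$, and by symmetry it is constant. ∎

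### B.3 Proofs of Results From Section 5

**Proof of Theorem 6.** Put $h(t)=\log(1+e^{t-1})$ and $G_{ij}=w_i^\top w_j$. Pair the terms $(i,j)$ and $(j,i)$ and use convexity of $h$. Both $\mathcal L_2(U,V)$ and $\mathcal L_2(V,U)$ are then at least
$$
\frac1{N(N-1)}\sum_{i\ne j}h\big(G_{ij}+\tfrac12\Gamma_{ij}\big)\ \ge\ \frac1{N(N-1)}\Big(\sum_{i,j}h(G_{ij})-Nh(1)\Big).
$$

Let $H(t)=c_0+c_1t+c_2t^2+c_3t^3$ agree with $h$ at $-1,0,1$ and satisfy $H'(0)=h'(0)$. Thus
$$
c_1=h'(0),\qquad c_2=\frac{h(1)+h(-1)}2-h(0),\qquad c_3=\frac{h(1)-h(-1)}2-c_1 .
$$
To within $10^{-4}$, we have $(c_1,c_2,c_3)=(0.2689,\,0.0968,\,0.0142)$ and
$$
H'(-1)=0.1179<0.1192=h'(-1),\qquad H'(1)=0.5050>0.5=h'(1).
$$
The analytic function $(h-H)/(t^2(1-t^2))$ is therefore positive at both $-1$ and $1$.

We have $h^{(4)}=h''(1-6h'')$, and $h'''>0$ on $[-1,1)$ with $h''(1)=\frac14$. So $h^{(4)}$ has at most one zero in $[-1,1]$, counted with multiplicity. By Rolle's theorem $h-H$ has at most five, and the quotient has at most one. Being positive at both endpoints, the quotient has none. We conclude that
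$$
h\ge H\ \text{ on }[-1,1],\ \text{ with equality only at }-1,0,1.\tag{11}
$$

Now $\sum_{i,j}G_{ij}=\|\sum_iw_i\|^2$ and $\sum_{i,j}G_{ij}^3=\|\sum_iw_i^{\otimes3}\|^2$ are nonnegative. With the frame bound, (11) gives
$$
\sum_{i,j}h(G_{ij})\ge N^2(c_0+c_2/d).
$$
A cross-polytope repeated $M$ times, with $U=V$, attains equality throughout.

At any minimizer, therefore, all $G_{ij}\in\{-1,0,1\}$, the frame bound is tight, $\sum_iw_i=0$, and all $\Gamma_{ij}=0$. The first two conditions place $2M$ vectors on each of $d$ orthogonal lines. The third places $M$ at each end of each line. The fourth gives $u_i=v_i=w_i$, by Lemma 1.

Finally, rotate one of the $M$ copies, in both views, to a different cross-polytope. For a unit vector $x$ and a cross-polytope $\mathcal C$, in coordinates adapted to $\mathcal C$,
$$
\sum_{y\in\mathcal C}e^{x^\top y}=2\sum_{l=1}^d\cosh x_l\le2\cosh1+2(d-1).
$$
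Equality holds only for $x\in\mathcal C$, because $s\mapsto\cosh\sqrt s$ is strictly convex. So no row of the full-batch loss increases, and some row strictly decreases. ∎

**Proof of Proposition 1.** Put $n=B-1$, and let $x_0,\dots,x_n$ be independent with law $\sigma$. The variable $C=1+\sum_{j=2}^nK(x_0^\top x_j)$ lies in $[1,n]$ and is independent of $(x_0,x_1)$. Define
$$
g(t)=\mathbb E\log(C+K(t)),\qquad t\in\mathbb R .
$$
This function is positive and strictly convex. It extends holomorphically to the strip $|\operatorname{Im}t|<\pi/\beta$, and $g(t)\le\log B+\beta t$ for $t\ge1$.

*Step 1: $g$ is not positive definite.* Suppose it is. Restricting to a great circle gives $g(\cos\vartheta)=\sum_{l\ge0}b_l\cos l\vartheta$ with all $b_l\ge0$. This function is smooth, so we may differentiate term by term. The Taylor series of $g(\cosh s)$ at $0$ is therefore
$$
\sum_{r\ge0}\Big(\sum_lb_l\,l^{2r}\Big)\frac{s^{2r}}{(2r)!}.
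$$
Pringsheim's theorem says that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive endpoint. But $g(\cosh s)$ is analytic at every real $s$, so the radius is infinite. Exchanging the nonnegative sums gives
$$
\sum_lb_l\cosh ls=g(\cosh s)\le\log B+\beta\cosh s\qquad\text{for all real }s .
$$
This forces $b_l=0$ for $l\ge2$. Then $g$ is affine on $[-1,1]$, a contradiction.

*Step 2: a descent direction.* Since $\hat g_0>0$, Step 1 gives $\ell\ge1$ with $\hat g_\ell<0$. Let $Y\ne0$ be a real spherical harmonic of degree $\ell$. For small $\epsilon$, $\mu=(1+\epsilon Y)\sigma$ is a probability measure. With $\Phi=\log(1+\sum_{j=1}^nK(x_0^\top x_j))$,
$$
J(\mu)=\mathbb E\Big[\Phi\prod_{j=0}^n(1+\epsilon Y(x_j))\Big].
$$
The terms linear in $\epsilon$ vanish, since $\mathbb E[\Phi\mid x_j]$ is constant by rotation invariance. In the coefficient of $\epsilon^2$, each pair $\{0,j\}$ contributes $\hat g_\ell\int Y^2d\sigma<0$.

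For a pair of negatives, say $\{1,2\}$, condition on the other variables and put $C'=1+\sum_{j\ge3}K(x_0^\top x_j)$. Use $\log s=\int_0^\infty(e^{-\tau}-e^{-\tau s})\,d\tau/\tau$ and $\int Y\,d\sigma=0$. The conditional contribution is
$$
-\int_0^\infty e^{-\tau C'}\Big(\int e^{-\tau K(x_0^\top y)}Y(y)\,d\sigma(y)\Big)^2\frac{d\tau}\tau\le0 .
$$
The coefficient of $\epsilon^2$ is thus negative, and $J(\mu)<J(\sigma)$ for small $\epsilon\ne0$. ∎

**Proof of Theorem 7.** Put $\kappa=\hat K_0$, and take $\mu$ from Proposition 1. Choose $U=V$ with independent columns of law $\sigma$ or $\mu$. Taking expectations, with Jensen's inequality in the first case, gives
$$
\min\mathcal L^{\rm con}\le2\log(1+(N-1)\kappa),\qquad\min\mathcal L^{\rm con}_B\le2J(\mu).\tag{12}
$$

Suppose the theorem fails. Then there are embeddings, along a sequence $N\to\infty$, for which both excess losses tend to zero. Take the weights of Lemma 2. Along a subsequence, the empirical measures of the triples $(u_i,v_i,\alpha_i)$ converge weakly on the compact space $\mathbb S\times\mathbb S\times[e^{-2\beta},e^{2\beta}]$.

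Let $(u,v,\alpha)$ and $(u',v',\alpha')$ be independent samples from the limit, and define $w,w',\Gamma$ as in Lemma 1. Put $\mathcal E_\infty=\mathbb E[\alpha\alpha'K(w^\top w')]$. All the functions involved are continuous. So $\mathbb E\log\alpha=0$, and Lemma 2 with (12) gives
$$
\log\kappa\ge\log\mathcal E_\infty+\frac\beta{2\mathcal E_\infty}\,\mathbb E\big[\alpha\alpha'K(w^\top w')\,\Gamma\big].
$$
On the other hand, (2) and Jensen's inequality give $\mathcal E_\infty\ge\kappa(\mathbb E\alpha)^2\ge\kappa$.

All these inequalities must be equalities. Hence $\alpha=1$ and $\Gamma=0$ almost surely, and $w$ has law $\sigma$. Since $\sigma$ has no atoms, $w\ne w'$ almost surely, and Lemma 1 gives $u=v=w$.

The batch loss is a bounded continuous function of $B$ pairs. Sampling $B$ indices with or without replacement changes its mean by $O(1/N)$. Along the subsequence, therefore, $\mathcal L^{\rm con}_B(U,V)\to2J(\sigma)>2J(\mu)$. By (12), the mini-batch excess does not tend to zero, a contradiction. ∎
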